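\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bT}{\mathbb{T}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bee}{\boldsymbol{e}}
\newcommand{\Sg}{\mathrm{Sign}}
\newcommand{\NC}{\mathrm{NC}_2}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{A short proof of the limiting spectral distribution of\\ moderately large Kendall's correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

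\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shevade and Bhattacharjee on the limiting spectral distribution of Kendall's correlation matrix, for independent, non-identically distributed data whose dimension $p$ is small compared with the sample size $n$. One counting argument, applied to Kendall's matrix itself, gives the limiting moments, and one concentration inequality gives almost sure convergence. This needs no Hoeffding decomposition and no fourth-moment computation, and one of the two trace assumptions can be dropped.

Read literally, the original statement needs two corrections. Almost sure convergence can fail if $p$ grows extremely slowly with $n$, and the companion assertion about the Hoeffding projection needs a condition on its diagonal. We find the exact condition in each case.
\end{abstract}

\section{Introduction}\label{sec:intro}

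Rank correlation matrices measure dependence without moment assumptions, and in high dimensions they are often studied through their spectra. For a real symmetric $p\times p$ matrix $A$, the \emph{empirical spectral distribution} (ESD) is $\nu^A=p^{-1}\sum_{j}\delta_{\lambda_j(A)}$. A weak limit of $\nu^A$ as $p\to\infty$ is called a \emph{limiting spectral distribution} (LSD).

Let $X=(X_{ki})$ be a $p\times n$ data matrix, $[n]=\{1,\ldots,n\}$ and $N=\binom n2$. For a pair $e=\{i,j\}\subset[n]$ with $i<j$, put $S_k(e)=\Sg(X_{ki}-X_{kj})$, where $\Sg(0)=0$. Kendall's correlation matrix $\bT$ has entries
\[
T_{kl}=\frac1N\sum_{e}S_k(e)S_l(e),\qquad k,l\in[p].
\]
We write $D(A)$ for the diagonal part of a square matrix $A$.

Bandeira, Lodhia and Rigollet \cite{BLR} found the LSD of $\bT$ for i.i.d.\ continuous observations with independent components when $p/n\to\theta\in(0,\infty)$. D\"ornemann, Fleermann and Heiny \cite{DFH} allowed ties and included the case $p/n\to0$, where a normalized version of $\bT$ has a semi-circle limit. Shevade and Bhattacharjee \cite[Theorem 1]{SB} removed the assumption of identical distributions. They identified the LSD of $\sqrt{n/p}\,(\bT-D(\bT))$ for $p/n\to0$ through its moments. To our knowledge, theirs is the only proof in this generality.

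All three papers begin by replacing $\bT$ with a first-order Hoeffding projection, and Dong, Han and Yao \cite{DHY2} likewise use the second-order projection for degenerate kernels. The proof in \cite{SB} has three stages. Four remainder matrices are shown to be negligible. The expected moments of the projection are computed, with a separate rate assumption to control its diagonal. Finally, the fourth central moment of each trace is bounded by classifying quadruples of graphs.

We expand the moments of $\bT-D(\bT)$ directly and group the pairs $e$ occurring in a term into connected clusters. Signs from different rows or different clusters are independent, so a cluster can play the part of a single sample index. Since the diagonal is zero, every cluster meets at least two rows. These two observations single out the leading terms, and no remainder matrix arises. A concentration inequality then replaces the fourth-moment computation. The Hoeffding projection appears only at the end, because the theorem of \cite{SB} also makes an assertion about it.

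The ingredients are classical. Walks on trees go back to Wigner \cite{Wig}. The bipartite graph count for $p/n\to0$ is that of Bai and Yin \cite{BY}, and it is applied to the projection in \cite{SB}. Sorting the terms of a moment of a $U$-statistic by the overlaps of their index sets goes back to Hoeffding \cite{Hoe}; see \cite{LD,DHY1} for moment computations with rank correlations in high dimensions. The use of Talagrand's inequality for spectral measures is due to Guionnet and Zeitouni \cite{GZ}. What we add is that the Bai--Yin count, run on clusters, applies to Kendall's matrix as it stands.

Section~\ref{sec:main} states the result and explains the two corrections to the statement in \cite{SB}. Section~\ref{sec:tech} contains the proofs, which use no result of \cite{SB}.

\section{Convergence of empirical spectral distributions}\label{sec:main}

The assumptions below are those of \cite{SB}, with the same labels. The law of $X$ may depend on $n$.

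\medskip
\noindent\textbf{Assumption 1.} The entries of $X$ are independent.

\medskip
\noindent\textbf{Assumption 2.} $\bP(X_{ki}>X_{kj})=\bP(X_{ki}<X_{kj})$ for all $k,i,j$. Equivalently, $\bE S_k(e)=0$ for all $k,e$.

\medskip
Put $Y_{k,i,j}=\phi_{kj}(X_{ki})$, where $\phi_{kj}(x)=\bP(X_{kj}<x)-\bP(X_{kj}>x)$. These variables are centered and bounded by $1$, and $Y_{k,i,j}=\bE(\Sg(X_{ki}-X_{kj})\mid X_{ki})$ for $i\ne j$. Define the $n\times n$ covariance matrices $\bG_{k,i}$ and the $p\times p$ first-order Hoeffding projection $G$ by
\[
\bG_{k,i}(j,j')=\bE(Y_{k,i,j}Y_{k,i,j'}),\qquad
G_{kl}=\frac1{n(n-1)}\sum_{i\ne j}Y_{k,i,j}Y_{l,i,j}.
\]
Let $\NC(2R)$ be the set of non-crossing pair partitions of $[2R]$. For $\pi\in\NC(2R)$, with the convention $k_{2R+1}=k_1$, let
\[
K(\pi)=\{\bk\in[p]^{2R}:\ k_b=k_{s+1}\text{ and }k_s=k_{b+1}\text{ for all }(b,s)\in\pi\}.
\]
Deleting a block $(b,b+1)$ and inducting on $R$ shows that these equations leave $R+1$ indices free, so $|K(\pi)|=p^{R+1}$. Set
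\[
\gamma_{kl}=\frac1{n^3}\sum_{i=1}^n\tr(\bG_{k,i}\bG_{l,i}),\qquad
t_n(\pi)=\frac1{p^{R+1}}\sum_{\bk\in K(\pi)}\ \prod_{(b,s)\in\pi}\gamma_{k_bk_{b+1}}.
\]
Both quantities lie in $[0,1]$.

\medskip
\noindent\textbf{Assumption G1.} $\max(\sqrt{np},n/p)\,\big(n^{-2}p^{-1}\sum_{k,i}\tr\bG_{k,i}-g_1\big)\to0$ for some $g_1\in\bR$.

\medskip
\noindent\textbf{Assumption G2.} For every $R\ge1$ and $\pi\in\NC(2R)$, the limit $g_{2\pi}=\lim_n t_n(\pi)$ exists.

\medskip
Assumption G2 is condition (2.1) of \cite{SB}, with the Kronecker deltas absorbed into $K(\pi)$. Assumption G1 is recorded only for comparison. The two matrices of interest are
\[
W=\sqrt{n/p}\,\big(\bT-D(\bT)\big),\qquad V=2\sqrt{n/p}\,\big(G-g_1\mathbf I_p\big),
\]
where $g_1$ may be any real number. Note that $\Delta=\bE V$ is a diagonal matrix.

\begin{theorem}\label{thm:main}
Let Assumptions 1, 2 and G2 hold, with $p=p(n)\to\infty$ and $p/n\to0$. There is a unique probability distribution $\mu$ whose odd moments are zero and whose $2R$-th moment is $2^{2R}\sum_{\pi\in\NC(2R)}g_{2\pi}$ for each $R\geq 1$.

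\smallskip
\noindent{\rm(a)} $\nu^W\to\mu$ weakly in probability. The convergence is almost sure if
\begin{equation}\label{eq:P}
\sum_n e^{-\varepsilon p(n)^2}<\infty\quad\text{for every }\varepsilon>0.
\end{equation}
{\rm(b)} Both assertions of {\rm(a)} hold for $\nu^V$ if
\begin{equation}\label{eq:D}
\nu^{\Delta}\to\delta_0\quad\text{weakly}.
\end{equation}
If \eqref{eq:D} fails, then $\nu^V$ does not converge to $\mu$, even in probability.
\end{theorem}

\begin{remark}\textbf{Comparison with \cite{SB}.}
Theorem 1 of \cite{SB} assumes G1 in addition, and asserts almost sure convergence of $\nu^W$ and $\nu^V$ without \eqref{eq:P} or \eqref{eq:D}. In that literal form it is false: Section~\ref{sec:ex} shows that neither condition can be omitted. The argument of \cite{SB} uses a stronger version of each.

First, it deduces almost sure convergence from bounds of order $p^{-2}$, which requires $\sum_n p(n)^{-2}<\infty$. Condition \eqref{eq:P} holds as soon as $p/\sqrt{\log n}\to\infty$. It is automatic under the common convention, used in \cite{BY,DFH}, that the matrices are indexed by $p$ with $n=n(p)$. Our proof is then unchanged, and the sum runs over $p$.

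Second, the last remainder estimate in \cite[Section 4.1.2]{SB} amounts to $p^{-1}\tr\Delta^2\to0$, which implies \eqref{eq:D}. Its proof invokes Assumption 3 of that paper, which is not a hypothesis of their Theorem 1.
\end{remark}

\subsection{IID observations}

\begin{cor}\label{cor:iid}
Let Assumption 1 hold, with $p\to\infty$ and $p/n\to0$, and let the law of $X_{ki}$ not depend on $i$. Put $\alpha_k=\bE Y_{k,1,2}^2$. If $p^{-1}\sum_k\delta_{\alpha_k}$ converges weakly, then Theorem~\ref{thm:main} applies.
\end{cor}

Indeed, Assumption 2 holds by symmetry, and every entry of $\bG_{k,i}$ equals $\alpha_k$. Thus $\gamma_{kl}=\alpha_k\alpha_l$, and $t_n(\pi)$ is a product of $R+1$ moments of the measure $p^{-1}\sum_k\delta_{\alpha_k}$ on $[0,1]$. No rate of convergence is needed.

\subsection{Semi-circle LSDs}

\begin{cor}\label{cor:sc}
Let Assumptions 1 and 2 hold, with $p\to\infty$ and $p/n\to0$. If $\max_{k,l}|\gamma_{kl}-\gamma|\to0$ for a constant $\gamma$, then Theorem~\ref{thm:main} applies, and $\mu$ is the semi-circle law on $[-4\sqrt\gamma,4\sqrt\gamma]$.
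\end{cor}

This is immediate, since $g_{2\pi}=\gamma^R$. Each of Assumptions 3 and 3A of \cite{SB} implies the hypothesis on $\gamma_{kl}$, so we recover Theorem 2 of that paper, subject again to \eqref{eq:P}. For i.i.d.\ continuous entries, $\alpha_k=1/3$. Then G1 holds with $g_1=1/3$, and $\mu$ is the semi-circle law on $[-4/3,4/3]$.

\subsection{Examples}\label{sec:ex}

The models in this section satisfy all of Assumptions 1, 2, G1 and G2. They play no part in the proof of Theorem~\ref{thm:main}.

\begin{example}\textbf{G1 does not imply \eqref{eq:D}.}
Let $p=2\lfloor\sqrt n\rfloor$. Take independent entries, uniform on $(0,1)$ in odd rows and uniform on $\{-1,1\}$ in even rows. Then $\alpha_k$ is $1/3$ or $1/4$ according to the parity of $k$. So G2 holds as in Corollary~\ref{cor:iid}, and G1 holds with $g_1=7/24$. However, $\Delta_{kk}=\pm\frac1{12}\sqrt{n/p}$. By Theorem~\ref{thm:main}, $\nu^W\to\mu$ almost surely, while $\nu^V$ does not converge to $\mu$.
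\end{example}

When no relation between the data matrices for different $n$ is assumed, \eqref{eq:P} is exactly the condition that the sequence $p(n)$ must satisfy. The following is proved in Section~\ref{sec:sharp}.

\begin{proposition}\label{prop:sharp}
Suppose that $p\to\infty$, $p/n\to0$ and \eqref{eq:P} fails. Let the entries be i.i.d.\ uniform on $(0,1)$, with independent data matrices for different $n$. Then, with probability one, $\nu^W$ does not converge to $\mu$.
\end{proposition}

Some growth condition is needed even if all the data come from one infinite array.

\begin{example}\textbf{Nested data.}
Let $(X_{ki})_{k,i\ge1}$ be i.i.d.\ uniform on $(0,1)$, and build $W_{p,n}$ from the upper left $p\times n$ corner. For fixed $p\ge2$, the matrix $W_{p,n}$ has a centered Gaussian limit in law, by the central limit theorem for $U$-statistics \cite{Hoe}. So, in operator norm, $\liminf_n\bP(\|W_{p,n}\|<1/p)>0$. By the Hewitt--Savage zero--one law, almost surely $\|W_{p,n}\|<1/p$ for infinitely many $n$. Choose $n_2<n_3<\cdots$ with $n_p\ge p^2$ so that, with probability at least $1-2^{-p}$, this inequality holds for some $n\in[n_p,n_{p+1})$. Put $p(n)=p$ on that interval. By the Borel--Cantelli lemma, almost surely $\nu^W\to\delta_0\neq\mu$ along a subsequence.
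\end{example}

\section{Technical details}\label{sec:tech}

\subsection{Proof of Theorem \ref{thm:main}}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $C_c^2$ for the twice continuously differentiable functions on $\bR$ with compact support.

\subsubsection{Moments of $W$}

\begin{lemma}\label{lem:mom}
Let Assumptions 1 and 2 hold, let $2\le p\le n$, and fix $m\ge1$. Then
\[
p^{-1}\bE\tr W^m=2^m\sum_{\pi\in\NC(m)}t_n(\pi)+O\big(p^{-1}+\sqrt{p/n}\big).
\]
The sum is empty for odd $m$, and the implied constant depends only on $m$.
\end{lemma}

\begin{proof}
Since $W$ has zero diagonal,
\begin{equation}\label{eq:exp}
p^{-1}\bE\tr W^m=\frac{(n/p)^{m/2}}{pN^m}\sum_{\bk,\bee}\bE\prod_{r=1}^mS_{k_r}(e_r)S_{k_{r+1}}(e_r).
\end{equation}
Here $\bk$ runs over the closed walks $k_1,\ldots,k_m,k_{m+1}=k_1$ in $[p]$ with $k_r\ne k_{r+1}$ for all $r$, and $\bee$ runs over all $m$-tuples of pairs in $[n]$.

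\medskip
\noindent\textbf{Counting.} Let $v$ be the number of distinct rows in $\bk$. Call the connected components of the multigraph formed by the edges $e_1,\ldots,e_m$ \emph{clusters}, and let $c$ be their number. This multigraph has at most $m+c$ vertices, so $O(p^vn^{m+c})$ terms have given values of $v$ and $c$. Each expectation is at most $1$ in modulus, so these terms contribute
\begin{equation}\label{eq:size}
O\big(p^{\,v+c-m-1}\,(p/n)^{m/2-c}\big).
\end{equation}

Form a bipartite graph on the $v$ rows and the $c$ clusters as follows. For each of the $2m$ factors $S_k(e)$, join $k$ to the cluster of $e$, and say that this \emph{link} carries the factor. Let $\ell$ be the number of distinct links. Factors on different links depend on disjoint sets of entries of $X$, and every factor is centered. We may therefore discard all terms in which some link carries just one factor. In the remaining terms $\ell\le m$. The graph is connected, and each cluster has at least two links because $k_r\ne k_{r+1}$. Hence
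\begin{equation}\label{eq:two}
v+c-1\le\ell\le m\qquad\text{and}\qquad 2c\le\ell\le m.
\end{equation}
By \eqref{eq:size}, all terms fall within the stated error except those with $m=2R$, $c=R$ and $v=R+1$.

\medskip
\noindent\textbf{The leading terms.} For these terms, equality holds throughout \eqref{eq:two}. Each cluster has two links, and each link carries two factors. So each cluster consists of two pairs $e_b,e_s$ with $b<s$, and $\{k_b,k_{b+1}\}=\{k_s,k_{s+1}\}$. In this way the clusters define a pair partition $\pi$ of $[2R]$. The walk $\bk$ visits $R+1$ rows along at most $R$ distinct edges. It therefore traces a tree and crosses each edge once in each direction. For $(b,s)\in\pi$, the steps strictly between $b$ and $s$ form a closed walk in this tree, so they are paired among themselves. Thus $\pi\in\NC(2R)$ and $\bk\in K(\pi)$.

Conversely, take $\pi\in\NC(2R)$ and $\bk\in K(\pi)$ with $R+1$ distinct values. Again $\bk$ traces a tree, so $k_r\ne k_{r+1}$ for all $r$. Every $\bee$ whose clusters are the blocks of $\pi$ gives a leading term, with expectation
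\[
Q(\bee)=\prod_{(b,s)\in\pi}\bE\big[S_{k_b}(e_b)S_{k_{b+1}}(e_b)\,S_{k_b}(e_s)S_{k_{b+1}}(e_s)\big].
\]
Now sum $Q(\bee)$ over \emph{all} $\bee$, which gives $\prod_{(b,s)\in\pi}N^2\,\bE T_{k_bk_{b+1}}^2$. Since $Q(\bee)=0$ unless $e_b$ meets $e_s$ for every $(b,s)\in\pi$, the non-zero terms that we have added have $c\le R-1$. By \eqref{eq:size} they contribute $O(1/n)$. Up to the stated error, \eqref{eq:exp} therefore equals
\begin{equation}\label{eq:lead}
\sum_{\pi\in\NC(2R)}\frac1{p^{R+1}}\sum_{\substack{\bk\in K(\pi)\\ v=R+1}}\ \prod_{(b,s)\in\pi}n\,\bE T_{k_bk_{b+1}}^2 .
\end{equation}

\noindent\textbf{The variance of an entry.} For $k\ne l$,
\[
N^2\,\bE T_{kl}^2=\sum_{e,e'}\bE[S_k(e)S_k(e')]\,\bE[S_l(e)S_l(e')].
\]
Disjoint pairs contribute $0$, and equal pairs contribute $O(n^2)$ in total. If $e=\{i,j\}$ and $e'=\{i,j'\}$ with $j\ne j'$, conditioning on column $i$ shows that the summand is $\bG_{k,i}(j,j')\bG_{l,i}(j,j')$. (Any sign due to the ordering of $i,j,j'$ occurs in both factors and cancels.) So the sum is $n^3\gamma_{kl}+O(n^2)$, that is,
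\begin{equation}\label{eq:var}
n\,\bE T_{kl}^2=4\gamma_{kl}+O(1/n).
\end{equation}
Insert this in \eqref{eq:lead}, and restore the $O(p^R)$ tuples in $K(\pi)$ with $v\le R$ at a cost of $O(1/p)$.
\end{proof}

\subsubsection{Concentration and the LSD of $W$}

We use the following standard form of Talagrand's inequality \cite{Tal}; see \cite[Theorem 8.6]{BLM}.

\begin{lemma}\label{lem:tal}
Let $\xi$ be a random vector in $\bR^d$ with independent coordinates. Let $\Phi$ and $w_1,\ldots,w_d\ge0$ be bounded measurable functions on $\bR^d$ such that, for all $x,x'$,
\[
\Phi(x)-\Phi(x')\le\sum_{u:\,x_u\ne x'_u}w_u(x)\qquad\text{and}\qquad\sum_uw_u(x)^2\le\sigma^2 .
\]
Then $\bP(|\Phi(\xi)-\bE\Phi(\xi)|\ge t)\le Ce^{-t^2/(C\sigma^2)}$ for all $t>0$, where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let Assumption 1 hold, let $M$ be $W$ or $V$, and let $f\in C_c^2$. There is a constant $C_f$, depending only on $f$, such that for all $t>0$,
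\[
\bP\Big(\Big|\int f\,d\nu^M-\bE\int f\,d\nu^M\Big|\ge t\Big)\le C_f\,e^{-p^2t^2/C_f}.
\]
\end{lemma}

\begin{proof}
Integrating the positive and negative parts of $f''$ twice writes $f$ as a difference of two convex functions with bounded derivatives. So it suffices to prove the bound for differentiable convex $f$ with $|f'|\le1$.

Let $U$ be the $p\times n(n-1)$ matrix whose entry in row $k$ and column $e=(i,j)$, $i\ne j$, is $\Sg(X_{ki}-X_{kj})$ if $M=W$, and $Y_{k,i,j}$ if $M=V$. Up to an additive constant matrix, $M=aL(UU^\top)$, where $a=\sqrt{n/p}/(n(n-1))$ and $L(A)$ is $A-D(A)$ or $2A$, respectively.

Put $\Phi=p^{-1}\tr f(M)$. Let $M,U$ and $M',U'$ correspond to two values $x$ and $x'$ of the data matrix. Set $Z=U-U'$ and $B=L(f'(M))$, so that $\|B\|\le2$. Klein's inequality for convex $f$ states that $\tr f(M)-\tr f(M')\le\tr[f'(M)(M-M')]$. Since $L$ is self-adjoint for the trace inner product and $|Z_{ke}|\le2$, it gives
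\[
\Phi(x)-\Phi(x')\le\frac ap\tr\big[B(ZU^\top+UZ^\top-ZZ^\top)\big]
\le\frac{4a}p\sum_{(k,e):\,Z_{ke}\ne0}\big(|(BU)_{ke}|+2\big).
\]
If $Z_{ke}\ne0$, then $x_{ki}\ne x'_{ki}$ for some $i\in e$. So Lemma~\ref{lem:tal} applies with
\[
w_{ki}(x)=\frac{4a}p\sum_{e\ni i}\big(|(BU)_{ke}|+2\big).
\]
Each $i$ lies in fewer than $2n$ ordered pairs, and $\|BU\|_F^2\le4pn^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{k,i}w_{ki}(x)^2=O\Big(\frac{a^2n}{p^2}\big(\|BU\|_F^2+pn^2\big)\Big)=O\Big(\frac{a^2n^3}{p}\Big)=O(p^{-2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By Lemma~\ref{lem:mom} and Assumption G2, the moments of the probability measure $\bE\nu^W$ converge to the stated values. The $2R$-th of these is at most $4^R|\NC(2R)|\le4^{2R}$. By the method of moments, they determine a unique distribution $\mu$, supported in $[-4,4]$, and $\bE\nu^W\to\mu$ weakly.

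Lemma~\ref{lem:conc} now gives $\int f\,d\nu^W\to\int f\,d\mu$ in probability for every $f\in C_c^2$. Under \eqref{eq:P} this convergence is almost sure, by the Borel--Cantelli lemma. Since $\mu$ is a probability measure, a countable uniformly dense family of such $f$ suffices for weak convergence.
\end{proof}

\begin{remark}
Talagrand's inequality is needed only to reach the sharp condition \eqref{eq:P}. Changing one row of $X$ changes $M$ by a matrix of rank at most $2$. The bounded differences inequality therefore gives Lemma~\ref{lem:conc} at once with $p$ in place of $p^2$, as in Guntuboyina and Leeb \cite{GL}. This is enough if $p/\log n\to\infty$, or if the matrices are indexed by $p$.
\end{remark}

\subsubsection{LSD of $V$}

For real symmetric $p\times p$ matrices $A,A'$ and $f\in C_c^2$, the Hoffman--Wielandt inequality and the rank inequality \cite[Appendix A]{BS} give
\begin{equation}\label{eq:pert}
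\Big|\int f\,d\nu^A-\int f\,d\nu^{A'}\Big|\le\min\Big\{\|f'\|_\infty\frac{\|A-A'\|_F}{\sqrt p},\ \|f'\|_{L^1}\frac{\rank(A-A')}p\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
For $k\ne l$ we have $T_{kl}-2G_{kl}=N^{-1}\sum_eH_e$, where
\[
H_e=S_k(e)S_l(e)-Y_{k,i,j}Y_{l,i,j}-Y_{k,j,i}Y_{l,j,i},\qquad e=\{i,j\}.
\]
Integrating $H_e$ over either of the columns $i,j$ gives zero. So the $H_e$ are orthogonal, and $\bE(T_{kl}-2G_{kl})^2\le9/N$. Also, $G_{kk}$ is an average of $n$ independent variables in $[0,1]$, so its variance is at most $1/(4n)$. Hence
\[
p^{-1}\bE\|V-(W+\Delta)\|_F^2\le\frac{9n}{N}+\frac1p\to0 .
\]
By \eqref{eq:pert} and Lemma~\ref{lem:conc}, it remains to show that $\bE\nu^{W+\Delta}\to\mu$ if and only if \eqref{eq:D} holds. Obtain $\Delta'$ from $\Delta$ by replacing the entries of modulus greater than $10$ with zero. Then \eqref{eq:D} is equivalent to
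\begin{equation}\label{eq:D2}
\rank(\Delta-\Delta')=o(p)\qquad\text{and}\qquad\|\Delta'\|_F^2=o(p).
\end{equation}
If \eqref{eq:D2} holds, then $\bE\nu^{W+\Delta}\to\mu$ by \eqref{eq:pert} and part (a).

Conversely, suppose that $\bE\nu^{W+\Delta}\to\mu$. Let $J$ be the total number of eigenvalues of $W$ and of $W+\Delta$ outside $[-5,5]$. Then $\bE J=o(p)$, because $\mu$ is supported in $[-4,4]$. The difference $\Delta$ of the two matrices is the sum of a matrix of norm at most $10$ and a matrix of rank at most $J$. So at most $J$ of its entries exceed $10$ in modulus, which gives the first half of \eqref{eq:D2}. Consequently $\bE\nu^{W+\Delta'}\to\mu$. These measures have bounded fourth moments, by Lemma~\ref{lem:mom} and $\|\Delta'\|\le10$. So their second moments converge to that of $\mu$, as do those of $\bE\nu^W$. Since $W$ has zero diagonal,
\[
p^{-1}\|\Delta'\|_F^2=p^{-1}\bE\tr(W+\Delta')^2-p^{-1}\bE\tr W^2\to0 .\qedhere
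\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{sec:sharp}

We use Kolmogorov's lower exponential bound \cite[Lemma 8.1]{LT}. It provides absolute constants $x_0,\varepsilon_0>0$ with the following property. If $S$ is a sum of independent centered variables bounded by $\beta$, and $\sigma^2=\bE S^2$, then $\bP(S>x\sigma)\ge e^{-x^2}$ whenever $x_0\le x\le\varepsilon_0\sigma/\beta$.

We have $T_{12}=1-2I/N$, where $I$ is the number of inversions of a uniform permutation of $[n]$. The variable $I$ is a sum of independent uniform variables on $\{0,\ldots,j-1\}$, $j\in[n]$. So the bound applies to $T_{12}$ with $\beta=O(1/n)$ and, by \eqref{eq:var}, $\sigma^2\sim4/(9n)$. Taking $x\sigma=3\sqrt{p/n}$ gives $\bP(W_{12}\ge3)\ge e^{-21p}$ for large $n$.

As \eqref{eq:P} fails, there is $\eta\in(0,1/8]$ with $\sum_ne^{-21\eta p(n)^2}=\infty$. Let $q=\lfloor\eta p\rfloor$, and let $E_n$ be the event that $W_{2u-1,2u}\ge3$ for all $u\in[q]$. By independence, $\bP(E_n)\ge e^{-21\eta p^2}$ for large $n$. Write the upper left $2q\times2q$ block of $W$ as $B+Z$, where $B$ consists of its $q$ diagonal $2\times2$ blocks.

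Given $E_n$, the $q$ pairs of rows remain independent. The ranks within each row remain uniformly distributed, because $E_n$ is invariant under permutations of the columns. So each entry of $Z$ keeps its unconditional second moment, which is at most $1/p$ for large $n$. Thus $\bE(\|Z\|_F^2\mid E_n)\le4q^2/p\le q/2$, and $\|Z\|_F^2\le q$ with conditional probability at least $1/2$.

On $E_n$, all $2q$ eigenvalues of $B$ have modulus at least $3$. If also $\|Z\|_F^2\le q$, the Hoffman--Wielandt inequality shows that at least $q$ eigenvalues of $B+Z$ have modulus at least $2$. By interlacing, the same is true of $W$. Hence, for large $n$,
\[
\bP\big(\nu^W\{|x|\ge2\}\ge q/p\big)\ge\tfrac12e^{-21\eta p^2}.
\]
By the second Borel--Cantelli lemma, $\limsup_n\nu^W\{|x|\ge2\}\ge\eta$ almost surely. Here $\mu$ is supported in $[-4/3,4/3]$, so this rules out weak convergence to $\mu$.\qed

\begin{thebibliography}{99}

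\bibitem{BS} Z.~D. Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{BY} Z.~D. Bai and Y.~Q. Yin, Convergence to the semicircle law, \emph{Ann. Probab.} 16 (1988), 863--875.

\bibitem{BLR} A.~S. Bandeira, A. Lodhia and P. Rigollet, Mar\v{c}enko--Pastur law for Kendall's tau, \emph{Electron. Commun. Probab.} 22 (2017); arXiv:1611.04505.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{DHY1} Z. Dong, F. Han and J. Yao, Spectral analysis of large dimensional Chatterjee's rank correlation matrix, arXiv:2510.07262 (2025).

\bibitem{DHY2} Z. Dong, F. Han and J. Yao, Limiting spectral distributions of large consistent rank correlation matrices, arXiv:2604.26396 (2026).

\bibitem{DFH} N. D\"ornemann, M. Fleermann and J. Heiny, Ties, tails and spectra: on rank-based dependency measures in high dimensions, arXiv:2508.14992 (2025).

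\bibitem{GZ} A. Guionnet and O. Zeitouni, Concentration of the spectral measure for large matrices, \emph{Electron. Commun. Probab.} 5 (2000), 119--136.

\bibitem{GL} A. Guntuboyina and H. Leeb, Concentration of the spectral measure of large Wishart matrices with dependent entries, \emph{Electron. Commun. Probab.} 14 (2009), 334--342.

\bibitem{Hoe} W. Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{LD} D. Leung and M. Drton, Testing independence in high dimensions with sums of rank correlations, \emph{Ann. Statist.} 46 (2018), 280--307.

\bibitem{SB} R. Shevade and M. Bhattacharjee, Limiting spectral distribution of moderately large Kendall's correlation matrix and its application, arXiv:2603.08353 (2026).

\bibitem{Tal} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, \emph{Publ. Math. IH\'ES} 81 (1995), 73--205.

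\bibitem{Wig} E.~P. Wigner, Characteristic vectors of bordered matrices with infinite dimensions, \emph{Ann. of Math.} 62 (1955), 548--564.

\end{thebibliography}

\end{document}
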